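# On a smoothing Newton method to solve sparse componentwise contractions and diagonally dominant absolute value equations in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seifollahzadeh and Ebadi proposed a two-step splitting method for absolute value equations with a diagonally dominant or H-matrix coefficient [Filomat 38:6 (2024) 2001–2013]. Such methods slow down as the dominance weakens. Here a Newton iteration with Gaussian smoothing is presented whose number of steps is independent of the dimension and polylogarithmic in the reciprocal of the dominance margin.

The method applies to every mapping with $|T(x)-T(y)|\le P|x-y|$, where $P\ge0$ has at most $r$ nonzero entries per row and $Pu\le\gamma u$ for given $u>0$ and $\gamma<1$. No monotonicity, convexity, separability or differentiability is assumed. The fixed point is found to relative error $\eta$, in the maximum norm weighted by $u$, from $O\big(\sqrt r\,\log\frac{2}{1-\gamma}\log\frac{2r}{(1-\gamma)\eta}\big)$ linear systems. For fixed $r$, a randomized implementation in exact arithmetic uses only function values and runs in nearly linear time. Up to logarithms, the factor $\sqrt r$ is necessary in the number of rounds of any method that makes polynomially many evaluations per round.

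For real or complex equations $Ax-B|x|=b$ with $|A^{-1}B|u\le\gamma u$, the step bound holds with $r$ replaced by a constant, even for dense matrices. Real equations in which $\langle A\rangle-|B|$ is a nonsingular M-matrix are solved in randomized time nearly linear in the number of nonzero entries and polylogarithmic in a condition number and $1/\eta$.

*2020 Mathematics Subject Classification.* 65H10; 65F10; 65Y20; 90C33.

*Keywords.* Absolute value equation, Componentwise contraction, Diagonally dominant matrix, Smoothing Newton method, Nearly linear time.

## 1. Introduction

Nonsmooth systems of equations arise in complementarity problems, interval analysis and the discretization of free boundary problems. A basic example is the absolute value equation (AVE)
$$Ax-|x|=b, \tag{1}$$
together with the generalized form (GAVE) of Rohn [1],
$$Ax-B|x|=b, \tag{2}$$
where $A$ and $B$ are $n\times n$ matrices. Two classical sufficient conditions for unique solvability are $\|A^{-1}B\|_2<1$ and
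$$\rho(|A^{-1}B|)<1, \tag{3}$$
see [2–4]. Condition (3) covers equation (1) with $\|A^{-1}\|_\infty<1$. It also covers equation (2) when $\langle A\rangle-|B|$ is a nonsingular M-matrix, where $\langle A\rangle$ is the comparison matrix of $A$. Under (3), the mapping $T(x)=A^{-1}(B|x|+b)$ is a *componentwise contraction*, that is,
$$|T(x)-T(y)|\le P|x-y|\quad\text{for all }x,y,\qquad P\ge0,\quad\rho(P)<1. \tag{4}$$
These are the $P$-contractions of Ortega and Rheinboldt [5], and many convergence proofs for splitting methods rest on an inequality of this form.

Rohn et al. [3] solved (2) under condition (3) by the Picard iteration. Its general bound is of order $1/(1-\rho(P))$ steps per digit. Building on the diagonal and off-diagonal splitting (DOS) of Dehghan et al. [6], Seifollahzadeh and Ebadi [7] gave the nonlinear DOS-like method for (1). They studied it in the infinity norm through the smoothing $\sqrt{x^2+\epsilon^2}$, and they treated H-matrices by diagonal scaling. On their test problems, which have a fixed dominance margin, the iteration count does not grow with $n$. For small margins this fails, whatever the parameters (Example 4.1).

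Methods that solve a linear system at each step have other limitations. Radons [8] and Radons and Rump [9] gave finite solvers for $\|A^{-1}B\|_\infty<1/2$ and some related classes. Chen and Xia [10] showed that the Gauss–Southwell sign rule needs $\Theta(n)$ flips in the worst case under a fixed contraction margin in the infinity norm. They also gave a contractive example on which the generalized Newton method [11] cycles. Caccetta et al. [12] proved global and locally quadratic convergence of a smoothing Newton method. Under (3), a diagonal scaling turns a real equation (2) into a monotone complementarity problem, for which interior point bounds carry a factor $\sqrt n$ [13].

Nearly linear time was achieved by Chen, Peng and Wang [14] for flow diffusion, a convex problem with a symmetric Laplacian matrix. For general contractions in the infinity norm, Chen, Li and Yannakakis [15] obtained a polynomial number of queries, without a polynomial running time.

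This paper shows that, for sparse componentwise contractions and for (2) under (3), the nonlinear problem costs only polylogarithmically many diagonally dominant linear systems. Let $Pu\le\gamma u$ with $u>0$ and $\gamma<1$, put $N=2/(1-\gamma)$, and let $\eta$ be the relative accuracy in the maximum norm weighted by $u$.

* If $P$ has at most $r$ nonzero entries per row, then $O(\sqrt r\log N\log(rN/\eta))$ Newton steps suffice for every mapping satisfying (4). For fixed $r$, the randomized running time is nearly linear, even if the components of $T$ are black boxes (Theorem 3.6).
* For real or complex equations (2) with $P=|A^{-1}B|$, the number of steps is $O(\log N\log(N/\eta))$, with no sparsity assumption (Theorem 3.8). If the data are real and $\langle A\rangle-|B|$ is a nonsingular M-matrix, the randomized running time is nearly linear in the number of nonzero entries of $A$ and $B$ (Theorem 3.7).
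* The factor $\sqrt r$ is optimal up to logarithms, as a number of rounds of polynomially many evaluations (Proposition 4.3).
* Under the spectral norm condition, the problem is hard for comparator circuits, even with an inverse polynomial margin (Proposition 4.5).

"Nearly linear" means linear up to powers of the logarithms of the size, the condition parameter and $1/\eta$.

The proof rests on one observation. Each entry of the Jacobian lies in a fixed interval. If its Gaussian average is near an endpoint, the entry is almost constant at the scale of the smoothing. If the average is far from both endpoints, the averaged Jacobian gains diagonal dominance. In every row, this gain controls both the Newton error and the effect of reducing the smoothing parameter.

Several ingredients have precedents. Smoothing complementarity problems by convolution is due to Chen and Mangasarian [16]. Newton steps in infinity norm boxes, on which the derivative is stable, were used for matrix scaling in [17]. Stability of Gaussian convolutions was used for parallel convex optimization in [18]. The lower bound adapts the hidden direction argument of Nemirovski [19].

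Section 2 gives the definitions and auxiliary lemmas. Section 3 presents the method, its convergence and cost, and its application to (2). Section 4 contains examples showing the limits of the results, and Section 5 concludes.

## 2. Preliminaries

Absolute values and inequalities for vectors and matrices are entrywise. The symbol $\|\cdot\|$ denotes the infinity norm, and $\|x\|_u=\max_i|x_i|/u_i$ for $u>0$. We write $\mathbf 1$ for the vector of ones, $\operatorname{nnz}$ for the number of nonzero entries, and $z^+=\max\{z,0\}$. The matrix $\langle A\rangle$ has diagonal entries $|A_{ii}|$ and off-diagonal entries $-|A_{ij}|$. The letter $Z$ denotes a standard normal vector of the appropriate dimension, and $0<\eta<1$ throughout.

Operations are counted in exact real arithmetic. Elementary functions and the drawing of a uniform random number have unit cost.

**Definition 2.1.** Let $r\ge1$ be an integer. A *term of order $r$* is a function on $\mathbb R^n$ given as $f(x)=g(Qx)$. Here $g:\mathbb R^d\to\mathbb R$ is Lipschitz, $1\le d\le r$, and $Q=(q_1,\dots,q_n)\in\mathbb R^{d\times n}$ satisfies
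$$\|Qx\|_2\le\sqrt r\,\|x\|\quad\text{for all }x,\qquad\sum_{j=1}^nq_jv_j^T=I_d \tag{5}$$
for some vectors $v_j\in\mathbb R^d$ with $\|v_j\|_2\le1$.

A term of order $r$ is also a term of every larger order.

**Lemma 2.2.** *(i) A Lipschitz function of at most $r$ of the variables is a term of order $r$.*

*(ii) If $c\in\mathbb C^n$ and $\sigma:\mathbb C\to\mathbb R$ is Lipschitz, then $x\mapsto\sigma(c^Tx)$ is a term of order $10$. The matrix $Q$ has $O(1+\operatorname{nnz}(c))$ nonzero entries and is found in as many operations.*

*Proof.* For (i), let $Q$ select the variables and take $v_j=q_j$. This also covers $c=0$ in (ii). If $c$ is a complex multiple of a real vector $c'\ne0$, take $Q=c'^T/\|c'\|_1$ and $v_j=\operatorname{sign}c'_j$.

In the remaining case put
$$a_j=\operatorname{sign}\operatorname{Re}c_j,\quad z_1=\sum_ja_jc_j,\qquad a'_j=\operatorname{sign}\operatorname{Im}(\bar z_1c_j),\quad z_2=\sum_ja'_jc_j.$$
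Then $\operatorname{Re}z_1=\sum_j|\operatorname{Re}c_j|>0$ and $\operatorname{Im}(\bar z_1z_2)=\sum_j|\operatorname{Im}(\bar z_1c_j)|>0$. Hence $c^Tx=l_1(x)z_1+l_2(x)z_2$ for unique real linear forms $l_1,l_2$.

Multiplying by $\bar z_1$ and taking imaginary parts gives $|l_2(x)|\le\|x\|$. Taking real parts in the original identity then gives $|l_1(x)|\le2\|x\|$. So (5) holds with $Qx=\sqrt2\,(l_1(x),l_2(x))^T$ and $v_j=(a_j,a_j')^T/\sqrt2$. □

**Definition 2.3.** Let each component of $F:\mathbb R^n\to\mathbb R^n$ be a finite sum $F_i=\sum_{\alpha\in\mathcal T_i}f_\alpha$ of terms $f_\alpha(x)=g_\alpha(Q_\alpha x)$ of order $r$. Suppose that all difference quotients of $f_\alpha$ in the variable $x_j$ lie in $[\underline p_{\alpha j},\overline p_{\alpha j}]$, and set
$$\underline m_{ij}=\sum_{\alpha\in\mathcal T_i}\underline p_{\alpha j},\qquad\overline m_{ij}=\sum_{\alpha\in\mathcal T_i}\overline p_{\alpha j},\qquad N_\alpha=\sum_j\max\{|\underline p_{\alpha j}|,|\overline p_{\alpha j}|\}.$$
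The mapping $F$ is *$(r,N)$-dominant* if, for every $i$,
$$\underline m_{ii}-\sum_{j\ne i}\max\{|\underline m_{ij}|,|\overline m_{ij}|\}\ge1,\qquad\sum_{\alpha\in\mathcal T_i}N_\alpha\le N. \tag{6}$$

Thus the rows are scaled to have margin at least one, and $N\ge1$ measures how weak the dominance is.

We omit the index $\alpha$ from $d$, $q_j$ and $v_j$. By (5), $Q_\alpha$ is onto. Hence $p_{\alpha j}=q_j^T\nabla g_\alpha$, which exists almost everywhere, takes values in $[\underline p_{\alpha j},\overline p_{\alpha j}]$. From (5) we also get
$$\nabla g_\alpha=\sum_jp_{\alpha j}v_j,\qquad|g_\alpha(y+z)-g_\alpha(y)|\le\sum_j\max\{|\underline p_{\alpha j}|,|\overline p_{\alpha j}|\}\,|v_j^Tz|\le N_\alpha\|z\|_2. \tag{7}$$

The first part of the next lemma is a row-scaled form of Varah's bound [20].

**Lemma 2.4.** *(i) If $M_{ii}-\sum_{j\ne i}|M_{ij}|\ge\nu_i>0$ for all $i$, then $\|x\|\le\max_i|(Mx)_i|/\nu_i$.*

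*(ii) If $F$ is $(r,N)$-dominant and $t\ge0$, then*
$$\|x-y\|\le\|F(x)-F(y)+t(x-y)\|,\qquad\|F(x)-F(y)\|\le N\|x-y\|.$$

*Proof.* If $|x_i|=\|x\|$, then $|(Mx)_i|\ge\nu_i\|x\|$, which proves (i). Changing one variable at a time gives $F(x)-F(y)=M(x-y)$ with $\underline m_{ij}\le M_{ij}\le\overline m_{ij}$. Now (ii) follows from (i) and (6). □

From now on,
$$\lambda=\sqrt{4+2\ln N}.$$

**Lemma 2.5.** *Let $p$ be a random variable with values in $[a,b]$, and let $\Delta=\min\{\mathbb Ep-a,\ b-\mathbb Ep\}$. Then*
$$|\mathbb E[pY]|\le\kappa\Big(\Delta+\frac{b-a}{2N}\Big)$$
*in each of the following cases:*

*(i) $Y$ is normal with mean zero and variance at most one, and $\kappa=\lambda$;*

*(ii) $Y=\|Z\|_2^2-d$ with $Z\in\mathbb R^d$, $d\le r$, and $\kappa=2\sqrt r\lambda^2$.*

*Proof.* Since $\mathbb EY=0$,
$$|\mathbb E[pY]|\le\mathbb E[(p-a)|Y|]\le\kappa(\mathbb Ep-a)+(b-a)\,\mathbb E(|Y|-\kappa)^+.$$
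The same holds with $b-p$ in place of $p-a$. So it suffices to show that $\mathbb E(|Y|-\kappa)^+\le\kappa/(2N)$.

In case (i), this expectation is at most $\int_\lambda^\infty2e^{-z^2/2}dz\le2e^{-\lambda^2/2}/\lambda\le\lambda/(2N)$.

In case (ii), $\mathbb Ee^{wY}=e^{-dw}(1-2w)^{-d/2}\le e^{2dw^2}$ for $|w|\le1/4$. Take $w=1/(4\sqrt r)$ and use $z^+\le e^{wz}/w$. This gives
$$\mathbb E(|Y|-\kappa)^+\le8\sqrt r\,e^{1/8}e^{-\lambda^2/2}\le\frac{2\sqrt r}N\le\frac\kappa{2N}.\qquad\square$$

The following two known results are used only to count operations.

**Lemma 2.6.** [21] *If $\psi:\mathbb R^d\to\mathbb R$ is Lipschitz, then $\mathbb E|\psi(Z)-\mathbb E\psi(Z)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla\psi(Z)\|_2$.*

**Lemma 2.7.** [22, 23] *Let $M\in\mathbb R^{n\times n}$ be strictly row diagonally dominant or a nonsingular M-matrix, and let $\mathcal K\ge\|M\|\|M^{-1}\|$ be given. For any $y$, a randomized algorithm finds, with probability at least $1/2$, a vector $x$ with $\|Mx-y\|\le\eta\|y\|$. It uses $O(\operatorname{nnz}(M)\log^{O(1)}(2n\mathcal K/\eta))$ operations.*

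## 3. The Gaussian smoothing Newton iterative method

This section first treats the equation $F(x)=0$ for an $(r,N)$-dominant mapping. Componentwise contractions and absolute value equations are then brought to this form by diagonal scaling.

For $\epsilon>0$, define $F_\epsilon$ by
$$F_{\epsilon,i}(x)=\sum_{\alpha\in\mathcal T_i}\mathbb E\,g_\alpha(Q_\alpha x+\epsilon Z).$$
This function is smooth in $(x,\epsilon)$. Since $\mathbb E|v_j^TZ|\le1$, inequality (7) gives
$$\|F_\epsilon(x)-F(x)\|\le N\epsilon. \tag{8}$$
The Jacobian $J=F_\epsilon'(x)$ has entries
$$J_{ij}=\sum_{\alpha\in\mathcal T_i}\tilde p_{\alpha j},\qquad\tilde p_{\alpha j}=\mathbb E\,p_{\alpha j}(Q_\alpha x+\epsilon Z).$$
We measure the distance of the averaged slopes from the ends of their intervals by
$$\Delta_{\alpha j}=\min\{\tilde p_{\alpha j}-\underline p_{\alpha j},\ \overline p_{\alpha j}-\tilde p_{\alpha j}\},\qquad\mu_i(x,\epsilon)=1+\sum_{\alpha\in\mathcal T_i}\sum_j\Delta_{\alpha j}.$$
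Note that $1\le\mu_i\le1+N$.

**The iterative method.** Let $\beta=\|F(0)\|$. We assume $\beta>0$, since otherwise $0$ is the solution. Put
$$\theta=\frac1{40\sqrt r\lambda^2},\qquad t_k=10\sqrt r\lambda N(1-\theta)^k,\qquad\epsilon_k=\beta t_k,\qquad s_k=\frac{\epsilon_k}{\sqrt r\lambda}. \tag{9}$$
Starting from $x^{(0)}=0$, compute for $k=0,1,\dots$
$$\big(F'_{\epsilon_k}(x^{(k)})+t_kI\big)\big(x^{(k+1)}-x^{(k)}\big)=-F_{\epsilon_k}(x^{(k)})-t_kx^{(k)}+e^{(k)}. \tag{10}$$
The exact method has $e^{(k)}=0$. We allow any error with
$$|e_i^{(k)}|\le\tfrac1{50}\,\mu_i(x^{(k)},\epsilon_k)\,s_k\quad\text{for all }i. \tag{11}$$
The numbers $\mu_i$ appear only in the analysis and are never computed.

**Lemma 3.1.** *Let $s=\epsilon/(\sqrt r\lambda)$, let $D_\delta$ be the derivative in $x$ along $\delta$, and let $\sum_{\alpha,j}$ run over $\alpha\in\mathcal T_i$ and $1\le j\le n$. At every point $(x,\epsilon)$,*
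$$J_{ii}-\sum_{j\ne i}|J_{ij}|\ge\mu_i, \tag{12}$$
$$\sum_{\alpha,j}|D_\delta\tilde p_{\alpha j}|\le\mu_i\frac{\|\delta\|}s,\qquad\sum_{\alpha,j}|\partial_\epsilon\tilde p_{\alpha j}|\le\mu_i\frac{2\sqrt r\lambda^2}\epsilon,\qquad|\partial_\epsilon F_{\epsilon,i}|\le\lambda\mu_i. \tag{13}$$

*Proof.* By the definition of $\Delta_{\alpha j}$,
$$\underline m_{ij}+\sum_{\alpha\in\mathcal T_i}\Delta_{\alpha j}\le J_{ij}\le\overline m_{ij}-\sum_{\alpha\in\mathcal T_i}\Delta_{\alpha j}.$$
Use the left inequality for $j=i$. For $j\ne i$, the two inequalities give $|J_{ij}|\le\max\{|\underline m_{ij}|,|\overline m_{ij}|\}-\sum_\alpha\Delta_{\alpha j}$. Then (12) follows from (6).

Below, $p_{\alpha j}$ and $\nabla g_\alpha$ are evaluated at $Q_\alpha x+\epsilon Z$. Differentiating the Gaussian density gives
$$D_\delta\tilde p_{\alpha j}=\frac1\epsilon\mathbb E[p_{\alpha j}Z^TQ_\alpha\delta],\qquad\partial_\epsilon\tilde p_{\alpha j}=\frac1\epsilon\mathbb E\big[p_{\alpha j}(\|Z\|_2^2-d)\big].$$
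Differentiating under the expectation and using (7) gives
$$\partial_\epsilon F_{\epsilon,i}=\sum_\alpha\mathbb E[Z^T\nabla g_\alpha]=\sum_{\alpha,j}\mathbb E[p_{\alpha j}\,v_j^TZ].$$
Apply Lemma 2.5 to each expectation, using $\|Q_\alpha\delta\|_2\le\sqrt r\|\delta\|$ and $\|v_j\|_2\le1$. By (6),
$$\sum_{\alpha,j}\Big(\Delta_{\alpha j}+\frac{\overline p_{\alpha j}-\underline p_{\alpha j}}{2N}\Big)\le\mu_i,$$
and (13) follows. □

For $\epsilon>0$ and $t\ge0$, we call $x$ *centered at $(\epsilon,t)$* if
$$|F_{\epsilon,i}(x)+tx_i|\le\tfrac15\big(\mu_i(x,\epsilon)+t\big)s\quad\text{for all }i,\qquad s=\frac\epsilon{\sqrt r\lambda}.$$

**Lemma 3.2.** *Let $x$ be centered at $(\epsilon,t)$, and suppose that*
$$(F'_\epsilon(x)+tI)\delta=-F_\epsilon(x)-tx+e,\qquad|e_i|\le\tfrac1{50}\mu_i(x,\epsilon)s\quad\text{for all }i.$$
*Put $x'=x+\delta$, $\epsilon'=(1-\theta)\epsilon$, $s'=(1-\theta)s$ and $\mu_i'=\mu_i(x',\epsilon')$. Then*
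$$\|\delta\|\le0.22\,s,\qquad|F_{\epsilon',i}(x')+tx_i'|\le\tfrac1{10}\mu_i's',\qquad\|x'\|\le\beta+\frac{s'}{10\theta}. \tag{14}$$

*Proof.* The first bound follows from (12) and Lemma 2.4(i), with $\nu_i=\mu_i+t$.

Consider the path of two segments from $(x,\epsilon)$ to $(x',\epsilon)$ and then to $(x',\epsilon')$. Each $\Delta_{\alpha j}$ is a $1$-Lipschitz function of $\tilde p_{\alpha j}$. By the first two bounds in (13) and $\theta\le1/160$, the variation of $\ln\mu_i$ along the path is at most
$$\frac{\|\delta\|}s+2\sqrt r\lambda^2\ln\frac1{1-\theta}\le0.22+\frac1{20(1-\theta)}<0.28.$$
Hence the maximum $\bar\mu_i$ of $\mu_i$ on the path satisfies $\bar\mu_i\le1.4\mu_i'$.

We have
$$F_{\epsilon'}(x')+tx'=e+\big[F_\epsilon(x')-F_\epsilon(x)-F'_\epsilon(x)\delta\big]+\big[F_{\epsilon'}(x')-F_\epsilon(x')\big].$$
Taylor's formula and the first bound in (13) estimate the first bracket. The third bound in (13) estimates the second. Therefore
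$$|F_{\epsilon',i}(x')+tx_i'|\le\bar\mu_i\Big(\frac s{50}+\frac{\|\delta\|^2}{2s}+\lambda\theta\epsilon\Big)\le1.4\,(0.02+0.0242+0.025)\,\mu_i's\le\tfrac1{10}\mu_i's'.$$

For the last bound, consider an auxiliary sequence starting at $(x',\epsilon')$. It takes exact Newton steps, keeps $t$ fixed, and multiplies the smoothing parameter by $1-\theta$ after each step. By induction, all its points satisfy the second bound in (14) and are therefore centered. By Lemma 2.4(i), its steps have lengths at most $(1-\theta)^ls'/10$ for $l=0,1,\dots$.

The sequence thus converges to a point $y$ with $\|x'-y\|\le s'/(10\theta)$. From $\mu_i\le1+N$ and (8) we get $F(y)+ty=0$. Lemma 2.4(ii), applied to $y$ and $0$, gives $\|y\|\le\beta$. □

**Theorem 3.3.** *Let $F$ be $(r,N)$-dominant. Then $F$ has a unique zero $x^\star$, and every sequence satisfying (9)–(11) obeys*
$$\|x^{(k)}-x^\star\|\le100\sqrt r\lambda^2N\,(1-\theta)^k\,\|F(0)\|. \tag{15}$$
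*In particular,*
$$\|x^{(k)}-x^\star\|\le\eta\|x^\star\|\qquad\text{and}\qquad\|F(x^{(k)})\|\le\eta\|F(0)\| \tag{16}$$
*for all $k\ge k_\eta$, where*
$$k_\eta=\Big\lceil40\sqrt r\lambda^2\ln\frac{100\sqrt r\lambda^2N^2}\eta\Big\rceil=O\Big(\sqrt r\,\log(2N)\log\frac{2rN}\eta\Big).$$

*Proof.* We show by induction that $x^{(k)}$ is centered at $(\epsilon_k,t_k)$. For $k=0$, inequality (8) gives
$$\|F_{\epsilon_0}(0)\|\le\beta+N\epsilon_0\le2N\epsilon_0=\tfrac15t_0s_0.$$

Suppose that $x^{(k)}$ is centered, and apply Lemma 3.2. Replacing $t_k$ by $t_{k+1}$ changes each component of the residual at $x^{(k+1)}$ by at most
$$\theta t_k\|x^{(k+1)}\|\le\theta\epsilon_k+\frac{t_ks_{k+1}}{10}=\frac{s_k}{40\lambda}+\frac{t_ks_{k+1}}{10}\le\frac{s_{k+1}}{10}+\frac{t_{k+1}s_{k+1}}5.$$
Adding the second bound in (14) and using $\mu_i'\ge1$ shows that $x^{(k+1)}$ is centered.

Consequently $\|x^{(k+1)}-x^{(k)}\|\le s_k/4$ for all $k$. The sequence converges to a point $x^\star$ with $\|x^{(k)}-x^\star\|\le s_k/(4\theta)$, which is (15). Centeredness and (8) give $F(x^\star)=0$.

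Lemma 2.4(ii) gives uniqueness, as well as $\|F(0)\|\le N\|x^\star\|$ and $\|F(x^{(k)})\|\le N\|x^{(k)}-x^\star\|$. These two bounds yield (16). □

**Remark.** By (12), (13) and Lemma 2.4(i), the zero of $F_\epsilon$ moves with speed at most $\lambda$ as $\epsilon$ varies. The square root smoothing of [7, 12] lacks this property. For $0<\gamma<1$, it moves the solution of the scalar equation $x=\gamma|x|$ to $\gamma\epsilon/\sqrt{1-\gamma^2}$. The speed is then of order $\sqrt N$ rather than $\sqrt{\log N}$.

We next carry out (10) using only values of the functions $g_\alpha$. Fix $(x,\epsilon)$ and a term $\alpha$. With the convention $Z_0=z_0=1$, put
$$\varphi(z)=\frac{g_\alpha(Q_\alpha x+\epsilon z)-g_\alpha(Q_\alpha x)}\epsilon,\qquad c_a=\mathbb E[Z_a\varphi(Z)],\quad a=0,\dots,d.$$
Integration by parts gives $(c_1,\dots,c_d)^T=\mathbb E\nabla\varphi(Z)$. So the term contributes $g_\alpha(Q_\alpha x)+\epsilon c_0$ to $F_{\epsilon,i}(x)$, and $(c_1,\dots,c_d)Q_\alpha$ to row $i$ of $J$. Set
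$$\Delta_\alpha=\frac{N_\alpha}N+\sum_j\Delta_{\alpha j},\qquad\text{so that}\quad\sum_{\alpha\in\mathcal T_i}\Delta_\alpha\le\mu_i.$$

**Lemma 3.4.** *For each $a$, one can compute from values of $g_\alpha$ at nonadaptively chosen random points a number $\hat c_a$ such that, with probability at least $3/4$,*
$$|\hat c_a-c_a|\le\frac{\Delta_\alpha}{200\,r\lambda}. \tag{17}$$
*For arbitrary $r$, this takes $O(r^3\lambda^2N^2)$ evaluations. For fixed $r$, it can be done with $O(\lambda^{6r})$ evaluations and operations.*

*Proof.* By (7), $|\varphi(z)|\le N_\alpha\|z\|_2$, so $Z_a\varphi(Z)$ has variance at most $3rN_\alpha^2$. Since $\Delta_\alpha\ge N_\alpha/N$, the first count follows by applying Chebyshev's inequality to a sample mean.

For fixed $r$ we use a randomly shifted lattice, as in [24]. Below, $C$ denotes constants depending only on $r$. Let $0<h\le1$, let $U$ be uniform on $[0,1]^d$, and put
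$$\mathcal I(G)=h^d\sum_{l\in\mathbb Z^d}G(h(l+U)).$$
Then $\mathbb E|\mathcal I(G)|\le\int|G|$. If $U'$ is an independent copy of $U$, the average of $\mathcal I(G(\cdot+hU'))$ over $U'$ equals $\int G$. Hence, for integrable and locally Lipschitz $G$,
$$\mathbb E\Big|\mathcal I(G)-\int G\Big|\le\mathbb E\int|G(z)-G(z+hU')|\,dz\le h\sqrt d\int\|\nabla G\|_2. \tag{18}$$

Let $\omega$ be the standard normal density. Write $\varphi=\ell+\psi$, where $\ell(z)=\sum_{a=0}^dc_az_a$. Then $\mathbb E\psi(Z)=0$, and $\nabla\psi=\sum_j(p_{\alpha j}-\tilde p_{\alpha j})v_j$ by (7). The positive and negative parts of $p_{\alpha j}-\tilde p_{\alpha j}$ have equal means, so $\mathbb E|p_{\alpha j}-\tilde p_{\alpha j}|\le2\Delta_{\alpha j}$. Together with Lemma 2.6, this gives
$$\mathbb E\big[|\psi(Z)|+\|\nabla\psi(Z)\|_2\big]\le5\sum_j\Delta_{\alpha j}.$$
Also $|\psi(z)|+\|\nabla\psi(z)\|_2\le CN_\alpha(1+\|z\|_2)$ almost everywhere. Split the next expectation at $\|Z\|_2=2\lambda$, and use $1\le e^{\|Z\|_2^2/4-\lambda^2}$ on the outer part:
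$$\int\|\nabla(z_a\psi\omega)\|_2\le\mathbb E\big[(1+\|Z\|_2)^2(|\psi|+\|\nabla\psi\|_2)\big]\le C\lambda^2\sum_j\Delta_{\alpha j}+CN_\alpha e^{-\lambda^2}\le C\lambda^2\Delta_\alpha.$$
By (18), the expected quadrature error for $z_a\psi\omega$ is at most $Ch\lambda^2\Delta_\alpha$.

The function $z_a\ell$ is a polynomial of degree at most two, with coefficients bounded by $CN_\alpha$. The Fourier transform of $z_a\ell\omega$ at $w$ is therefore bounded by $CN_\alpha(1+\|w\|_2^2)e^{-2\pi^2\|w\|_2^2}$. By Poisson summation, the quadrature error for this part is at most $CN_\alpha e^{-1/h^2}$.

Let $\hat c_a$ be the sum $\mathcal I(z_a\varphi\omega)$ restricted to the $O(h^{-2d})$ nodes with $\|z\|_2\le1/h$. The omitted part has expected modulus at most $CN_\alpha e^{-1/(4h^2)}$. For $h\le\lambda^{-3}$ we have $e^{-1/(4h^2)}\le8h/N$, and hence
$$\mathbb E|\hat c_a-c_a|\le Ch\lambda^2\Delta_\alpha.$$
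Choose $h$ to be a sufficiently small constant multiple of $\lambda^{-3}$. Markov's inequality then gives (17). □

**Theorem 3.5.** *Let $F$ be $(r,N)$-dominant. Suppose that $r$, $N$ and the matrices $Q_\alpha$ are given, that the $g_\alpha$ can be evaluated, and put $m=\sum_\alpha\operatorname{nnz}(Q_\alpha)$. With probability at least $2/3$, a vector satisfying (16) can be computed*

*(i) for arbitrary $r$, in $k_\eta+1$ rounds, each with $O(mr^3\lambda^2N^2\log(2mk_\eta))$ simultaneous evaluations;*

*(ii) for fixed $r$, with $O(m\log^{O(1)}(2mN/\eta))$ operations and evaluations, where the constants depend on $r$.*

*Proof.* One round determines $\beta$. At each step there are at most $2m$ coefficients $c_a$, because $Q_\alpha$ has rank $d$. Estimate each by the median of $O(\log(2mk_\eta))$ independent outputs of Lemma 3.4. With probability at least $5/6$, inequality (17) then holds for all coefficients in all steps.

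On this event, consider a step at a centered point $x$, and let $\hat F$ and $\hat J$ be the approximations obtained. By (5) and (17),
$$|\hat F_i-F_{\epsilon,i}(x)|\le\frac{\mu_is}{200},\qquad\sum_j|\hat J_{ij}-J_{ij}|\le\frac{\mu_i}{400}.$$
Solve $(\hat J+tI)\delta=-\hat F-tx$ with a residual of norm at most $s/200$. Row $i$ of this matrix has dominance margin at least $\frac{399}{400}(\mu_i+t)$, so Lemma 2.4(i) gives $\|\delta\|\le s$. Thus (10) holds with
$$|e_i|\le\Big(\frac1{200}+\frac1{200}+\frac1{400}\Big)\mu_is\le\frac{\mu_is}{50}.$$
The induction in Theorem 3.3 therefore continues, and (i) follows.

For (ii), the matrix $\hat J+tI$ has $O(m)$ nonzero entries and condition number $O(t_0)$. The right-hand side has norm $O(t_0s)$, so Lemma 2.7 applies at the stated cost. The residual can be checked. Hence $O(\log k_\eta)$ attempts per step make all solves succeed with probability at least $5/6$. □

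We now apply these results to componentwise contractions.

**Theorem 3.6.** *Let $T:\mathbb R^n\to\mathbb R^n$ satisfy (4). Let $P$, $u>0$ and $0\le\gamma<1$ with $Pu\le\gamma u$ be given. Assume either that*

*(a) each row of $P$ has at most $r$ nonzero entries, or that*

*(b) $T_i(x)=\sigma_i((Wx)_i)$, where $W\in\mathbb C^{n\times n}$ is given, $P=|W|$, and each $\sigma_i:\mathbb C\to\mathbb R$ is $1$-Lipschitz. In this case put $r=10$.*

*Then the method finds $x$ with $\|x-x^\star\|_u\le\eta\|x^\star\|_u$, where $x^\star$ is the fixed point of $T$, after solving*
$$O\Big(\sqrt r\,\log\frac2{1-\gamma}\,\log\frac{2r}{(1-\gamma)\eta}\Big)$$
*real, strictly diagonally dominant linear systems. For fixed $r$, such an $x$ is found with probability at least $2/3$ using*
$$O\Big((n+\operatorname{nnz}(P))\log^{O(1)}\frac{2n}{(1-\gamma)\eta}\Big)$$
*operations and evaluations of single functions $T_i$ or $\sigma_i$.*

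*Proof.* Let $\mathcal D=\operatorname{diag}(u)$ and
$$F(y)=\frac{y-\mathcal D^{-1}T(\mathcal Dy)}{1-\gamma}.$$
By Lemma 2.2, each $F_i$ is a sum of two terms of order $r$. The first is $y_i/(1-\gamma)$. The slopes of the second in the variable $y_j$ are bounded in modulus by $P_{ij}u_j/((1-\gamma)u_i)$, and these bounds sum to at most $\gamma/(1-\gamma)$. Hence (6) holds with $N=2/(1-\gamma)$. Apply Theorems 3.3 and 3.5, and put $x=\mathcal Dy$. □

If only $P$ is known, one more linear system provides $u=(I-P)^{-1}\mathbf 1$ and $\gamma=1-1/\|u\|$.

For the real equation (2), the Gaussian averages are explicit. Let $\mathcal M=\langle A\rangle-|B|$, and suppose that $u,\tau>0$ satisfy $\mathcal Mu\ge\tau$. After changing the signs of some equations, we may assume that $A_{ii}>0$. As in [7], substitute $x=\mathcal Dy$ with $\mathcal D=\operatorname{diag}(u)$, and put
$$F_i(y)=\frac1{\tau_i}\Big(\sum_j\big(A_{ij}y_j-B_{ij}|y_j|\big)u_j-b_i\Big). \tag{19}$$
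Include the constant in the summand with $j=i$. The $j$th summand is a term of order one, with slopes between $(A_{ij}-|B_{ij}|)u_j/\tau_i$ and $(A_{ij}+|B_{ij}|)u_j/\tau_i$. So $F$ is $(1,N)$-dominant whenever
$$(|A|+|B|)u\le N\tau. \tag{20}$$
For scalar $z$,
$$\mathbb E|z+\epsilon Z|=z\operatorname{erf}\Big(\frac z{\sqrt2\,\epsilon}\Big)+\sqrt{2/\pi}\,\epsilon\,e^{-z^2/(2\epsilon^2)},$$
and the derivative in $z$ is the erf factor. In the original variables, the exact iteration (10) is therefore
$$\big(A-BS_k+t_k\operatorname{diag}(\tau_i/u_i)\big)\,x^{(k+1)}=b+Bw^{(k)}, \tag{21}$$
where
$$S_k=\operatorname{diag}(\operatorname{erf}\zeta_j),\qquad w_j^{(k)}=\sqrt{2/\pi}\,\epsilon_ku_je^{-\zeta_j^2},\qquad\zeta_j=\frac{x_j^{(k)}}{\sqrt2\,\epsilon_ku_j}.$$
The parameters are those of (9), with $r=1$ and $\beta=\max_i|b_i|/\tau_i$.

**Theorem 3.7.** *Let $A$, $B$ and $b$ be real, and let $\mathcal M=\langle A\rangle-|B|$ be a nonsingular M-matrix. Let $\mathcal K\ge\||A|+|B|\|\,\|\mathcal M^{-1}\|$ be given, and put $m=\operatorname{nnz}(A)+\operatorname{nnz}(B)$. Then (2) has a unique solution $x^\star$, and a vector $x$ with*
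$$\|x-x^\star\|\le\eta\|x^\star\|,\qquad\|Ax-B|x|-b\|\le\eta\|b\|$$
*is obtained from $O(\log(2\mathcal K)\log(2\mathcal K/\eta))$ linear systems. Such a vector can also be computed, with probability at least $2/3$, in $O(m\log^{O(1)}(2m\mathcal K/\eta))$ operations.*

*Proof.* Find $u$ with $\|\mathcal Mu-\mathbf 1\|\le1/2$, either exactly or by Lemma 2.7, and put $\tau=\mathbf 1/2$. Then $\mathcal Mu\ge\tau$, and $u>0$ because $\mathcal M^{-1}\ge0$. Moreover,
$$\frac1{2\||A|+|B|\|}\le\frac1{2\mathcal M_{ii}}\le u_i\le\frac32\|\mathcal M^{-1}\|.$$
Hence (20) holds with $N=3\mathcal K$, and $\max_iu_i/\min_iu_i\le3\mathcal K$. Apply Theorems 3.3 and 3.5 to (19) with accuracy $\eta/(3\mathcal K)$. Increasing the repetition counts by a constant factor keeps the total failure probability below $1/3$. □

**Theorem 3.8.** *Let $A$, $B$ and $b$ be real or complex, with $A$ nonsingular. Let $u>0$ and $0\le\gamma<1$ with $|A^{-1}B|u\le\gamma u$ be given; such a pair exists whenever (3) holds. Then the unique solution of (2) is found to relative error $\eta$ in the norm $\|\cdot\|_u$ in*
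$$O\Big(\log\frac2{1-\gamma}\,\log\frac2{(1-\gamma)\eta}\Big)$$
*Newton steps. In the real case these steps are*
$$\big((1+(1-\gamma)t_k)A-BS_k\big)x^{(k+1)}=b+Bw^{(k)}, \tag{22}$$
*with $r=1$, $N=2/(1-\gamma)$ and $\beta=\|A^{-1}b\|_u/(1-\gamma)$.*

*Proof.* Put $W=A^{-1}B$ and $c=A^{-1}b$, so that (2) reads $x-W|x|=c$. In the real case, apply (19)–(21) and Theorem 3.3 to this equation with $\tau=(1-\gamma)u$. Multiplying the resulting scheme by $A$ gives (22).

In the complex case, the solutions of (2) correspond one-to-one to the fixed points of the real mapping $T(z)=|Wz+c|$, through $z=|x|$ and $x=Wz+c$. After $W$ and $c$ are formed, Theorem 3.6(b) gives $z$ with $\|z-z^\star\|_u\le\eta\|z^\star\|_u$. Then $x=Wz+c$ satisfies
$$\|x-x^\star\|_u\le\gamma\|z-z^\star\|_u\le\eta\|x^\star\|_u.\qquad\square$$

In particular, for the real equation (1) with $\|A^{-1}\|\le\gamma<1$, which is the uniqueness condition used in [7], one takes $u=\mathbf 1$. Each step of (22) is then a linear system with a diagonal shift of $A$, and $A$ need not be diagonally dominant.

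## 4. Examples

This section compares the method with the DOS-like iteration and tests the hypotheses of Section 3. All examples are analyzed exactly. No floating point experiments are reported, and the constants in (9) have not been tuned for practical use.

**Example 4.1.** Consider (1) with $A=\operatorname{tridiag}(0,\,2+1/n,\,-1)$ and $b=(0,\dots,0,1)^T$. The solution is $x_i^\star=(1+1/n)^{-(n-i+1)}$, so $x_1^\star>1/e$ and $\|x^\star\|<1$.

Write $R(x)=Ax-|x|-b$ and $D=\operatorname{diag}(A)$. The two half-steps of the DOS-like method [7] are
$$x\mapsto x-(1-w_1)D^{-1}R(x),\qquad x\mapsto x-w_2(D+w_2\mathfrak L)^{-1}R(x),$$
where $\mathfrak L$ is strictly lower triangular. Starting from zero, only the last $j$ components can be nonzero after $j$ half-steps. So the relative error exceeds $1/e$ after any $k<n/2$ iterations, for every choice of $w_1$, $w_2$ and $\mathfrak L$.

In contrast, (21) applies with $u=\mathbf 1$, $\tau=\mathbf 1/n$ and $N=4n+1$. It needs $O(\log n\log(n/\eta))$ bidiagonal solves.

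**Example 4.2.** This example concerns the factor $\sqrt r$. Let $K\ge1$ be an integer, $\nu=1/(4K)$ and $\gamma=1-\nu$. Split $x\in\mathbb R^{r(K+1)}$ into blocks $x^1,\dots,x^{K+1}\in\mathbb R^r$, and let $\chi$ clip each entry of a vector to $[-1,1]$. For sign vectors $\sigma^1,\dots,\sigma^{K+1}\in\{-1,1\}^r$, define
$$T^1(x)=\sigma^1,\qquad T^{l+1}(x)=\gamma\Big(\frac1r(\sigma^l)^T\chi(x^l)-\nu\Big)^+\sigma^{l+1},\quad l=1,\dots,K.$$
All these mappings satisfy (4) with the same matrix $P$, whose only nonzero blocks are the subdiagonal blocks $(\gamma/r)\mathbf 1\mathbf 1^T$. Each row of $P$ has at most $r$ nonzero entries, and $P\mathbf 1\le\gamma\mathbf 1$.

The fixed point has blocks $a_l\sigma^l$, where $a_1=1$ and $a_l\ge a_{l+1}\ge a_l-2\nu$. Hence $\|x^\star\|=1$ and $a_{K+1}\ge1/2$.

**Proposition 4.3.** *Consider a randomized algorithm that knows $P$ and queries $T$ in $K$ rounds, at no more than $q$ points per round. It receives the values of $T$ and any derivatives that exist at those points. If*
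$$1\le K\le\sqrt{\frac r{32\ln(4qr)}},$$
*then for some mapping in Example 4.2 its output satisfies $\|x-x^\star\|<\frac12\|x^\star\|$ with probability less than $1/100$.*

*Proof.* Choose the sign vectors independently and uniformly, and fix the random choices of the algorithm. Let $T_{[k]}$ agree with $T$ in blocks $1,\dots,k$ and vanish in the other blocks. It depends only on $\sigma^1,\dots,\sigma^k$. Consider a simulated run in which round $k$ is answered by $T_{[k]}$.

The queries in round $k$ of this run are independent of $\sigma^k,\dots,\sigma^{K+1}$. For such a query $x$ and $k\le l\le K$, Hoeffding's inequality gives
$$\Pr\Big[\frac1r(\sigma^l)^T\chi(x^l)\ge\nu\Big]\le e^{-r\nu^2/2}\le\frac1{4qr}.$$
There are at most $qK^2$ such events, so the probability that one occurs is at most $K^2/(4r)\le1/128$. If none occurs, $T$ agrees with $T_{[k]}$ near every query of round $k$, and the true run equals the simulated run.

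The simulated output is independent of $\sigma^{K+1}$. An error below $1/2$ requires its last block to have the sign pattern $\sigma^{K+1}$, which has probability at most $2^{-r}\le2^{-32}$. The average success probability is therefore less than $1/100$, and so is the success probability for some choice of signs. □

With polynomially many queries per round, $\Omega(\sqrt{r/\log r})$ rounds are thus necessary. Theorem 3.5(i) solves the same instances to constant accuracy in $O(\sqrt r\log^2r)$ such rounds. There is no conflict with Theorem 3.6(b), where the linear forms are given to the algorithm.

**Example 4.4.** This example concerns the spectral norm condition. A comparator circuit is an acyclic Boolean circuit whose gates map two bits to their maximum and minimum, each gate output being used at most once. Evaluating such circuits is complete for the class CC. This class is conjectured not to be contained in NC, the class of problems solvable by uniform circuits of polynomial size and polylogarithmic depth [25, 26].

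Take a circuit with $g$ gates, and let $H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. To a gate with inputs $a,a'$, assign the vector $\xi=H(a,a')^T$. The outputs of the gate are the entries of $\frac12H|\xi|$. Stacking the vectors $\xi$ gives an integer vector $x^0\in\mathbb R^n$, $n=2g$, with
$$x^0=W_0|x^0|+c,\qquad W_0=\tfrac12(I_g\otimes H)\,\Pi\,(I_g\otimes H).$$
Here $\Pi$ is the partial permutation matrix of the wiring, and $c$, with $\|c\|\le2$, comes from the input bits. Since $H/\sqrt2$ is orthogonal, $\|W_0\|_2\le1$.

**Proposition 4.5.** *It is CC-hard to solve $x-W|x|=c$ to absolute error $1/4$ in the infinity norm. This holds for rational data with $\|W\|_2\le1-1/(4n^2)$, $\|c\|\le2$, and at most four nonzero entries in each row of $W$.*

*Proof.* In Example 4.4, take $\gamma=1-1/(4n^2)$, $W=\gamma W_0$ and $T(x)=W|x|+c$. These data can be computed from the circuit in logarithmic space. The mapping $T$ is nonexpansive in the Euclidean norm. Since the circuit is acyclic, $g$ iterations of $T$ reach its fixed point $x^\star$ from any starting vector. Hence
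$$\|x^\star-x^0\|_2\le g\|T(x^0)-x^0\|_2\le g(1-\gamma)\|x^0\|_2\le2g^{3/2}(1-\gamma)\le\tfrac18.$$
Rounding any vector within $1/4$ of $x^\star$ therefore gives $x^0$, and with it all values in the circuit. □

Rational linear systems can be solved in NC [27]. Suppose that Theorem 3.8 had an analogue with $\gamma=\|A^{-1}B\|_2$, whose steps consist of linear solves and other NC computations on numbers of polynomial length. Proposition 4.5 would then give $\mathrm{CC}\subseteq\mathrm{NC}$. This obstruction is conditional, whereas Proposition 4.3 is unconditional.

## 5. Conclusion

Gaussian smoothing turns the local nonlinearity of a dominant mapping into additional diagonal dominance of its Jacobian. As a result, componentwise contractions with a bounded number of variables per component reduce to a number of linear systems that is independent of the dimension and polylogarithmic in $1/(1-\gamma)$ and $1/\eta$. The same holds for real or complex absolute value equations satisfying (3). The randomized running time is nearly linear for these sparse contractions, and for real equations in which $\langle A\rangle-|B|$ is a nonsingular M-matrix.

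The dependence of the number of rounds on the number of variables per component is optimal up to logarithms. It remains open whether the factor $\log(2N)$ in Theorem 3.3 is necessary, and whether a similar bound holds for block contractions such as absolute value equations over second-order cones.
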